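# The best case of the Nelder–Mead simplex method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least number of iterations in which the standard Nelder–Mead method can contract onto one of its own vertices is determined asymptotically. Let the initial simplex in $\mathbb R^n$ be regular, with edge length $\sqrt2$ and with the minimizer as a vertex. It is shown that, on the most favorable strictly convex function, reducing its size to $\varepsilon$ takes
$$(1+o(1))\Big(n\log_2\frac1\varepsilon+\frac{\arccos\varepsilon}{\sqrt{12}}\,n^{3/2}\Big)$$
iterations as $n\to\infty$, uniformly for $0<\varepsilon\le\varepsilon_0<1$. If the minimizer need not be a vertex, the second term can be replaced by $O(n\log n)$.

*Keywords:* Nelder–Mead method; Simplex; Effect of dimensionality; Best-case complexity; Rate of convergence

*AMS Subject Classification:* 90C56; 90C60; 65K05

## 1. Introduction

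The simplex method of Nelder and Mead [11] addresses the problem
$$\min f(\mathbf v),\qquad \mathbf v\in\mathbb R^n,$$
using only comparisons of function values. Most of its theory concerns small $n$. Lagarias *et al.* [8] study strictly convex functions of one and two variables. McKinnon [10] constructs such functions of two variables on which the method converges to a nonstationary point. Lagarias, Poonen and Wright [7] prove convergence in the plane when expansions are forbidden and $f$ is a $C^2$ function with positive definite Hessian and bounded level sets. Galántai [3] uses matrix products to give sufficient conditions for the simplices to converge when $n\le8$. Cao, Hu and Wang [2] obtain worst-case bounds in all dimensions for a variant whose simplex stays regular.

Two papers on the role of the dimension are closest to ours. Han and Neumann [5] examine a deliberately favorable situation: $f(\mathbf v)=\mathbf v^{\rm T}\mathbf v$, the minimizer is a vertex of the initial simplex, and the other vertices are replaced in cyclic order. They exhibit runs with rates $1/2$ for $n=1$ and $1/\sqrt2$ for $n=2$. Using ref. [6], they show that the rate associated with one repeated type of contraction tends to $1$ as $n\to\infty$. They study the rate for mixed steps numerically. Gao and Han [4] prove, for uniformly convex functions, a descent estimate for expansions and contractions which weakens with $n$. They also observe numerically that reflections predominate in high dimensions.

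The analysis in ref. [5] suggests a question which does not seem to have been raised: *what is actually the most favorable case?* We keep the minimizer as a vertex, but allow any strictly convex function, any order of the vertices and any mixture of steps. We find the optimal iteration count, with sharp asymptotic constants.

The count has two parts. Each bit of accuracy costs $n$ iterations, as the volume of the simplex dictates. There is also a cost of order $n^{3/2}$, which no objective function avoids. This second cost is due to the minimizer being a vertex. Thus, in the best case and at fixed accuracy, the starting position regarded as ideal in ref. [5] is a handicap for large $n$.

Section 2 recalls the method. The results are stated and proved in Section 3, and Section 4 discusses their scope.

## 2. The Nelder–Mead simplex method

We follow ref. [8] and use the standard coefficients. All simplices $S=[\mathbf v_0,\dots,\mathbf v_n]$ are nondegenerate. We do not sort the labels: a new vertex inherits the label of the vertex it replaces.

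ONE ITERATION OF THE ALGORITHM

Let $\mathbf v_i$ be the worst vertex, $\mathbf c=\frac1n\sum_{j\ne i}\mathbf v_j$, and $\mathbf r=2\mathbf c-\mathbf v_i$. Let $f_{\rm b}$ and $f_{\rm s}$ be the best and the second worst values.

1. Reflection: *If $f_{\rm b}\le f(\mathbf r)<f_{\rm s}$, accept $\mathbf r$.*
2. Expansion: *If $f(\mathbf r)<f_{\rm b}$, accept $2\mathbf r-\mathbf c$ if it is better than $\mathbf r$, and $\mathbf r$ otherwise.*
3. Outside contraction: *If $f_{\rm s}\le f(\mathbf r)<f(\mathbf v_i)$, accept $(\mathbf c+\mathbf r)/2$ if it is no worse than $\mathbf r$.*
4. Inside contraction: *If $f(\mathbf r)\ge f(\mathbf v_i)$, accept $(\mathbf c+\mathbf v_i)/2$ if it is better than $\mathbf v_i$.*
5. Shrink: *If no point was accepted, halve the simplex about its best vertex.*

Shrinks do not occur for strictly convex $f$ [8, Lemma 3.5]. We call a run $\{S_k\}$ *anchored* if $f$ is strictly convex and its minimizer is the vertex $\mathbf v_0=\mathbf 0$ of $S_0$. Expansions are then impossible too. Every iteration is therefore a *step* $(i,\tau)$,
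$$\mathbf v_i\leftarrow\mathbf c-\tau(\mathbf v_i-\mathbf c),\qquad 1\le i\le n,\tag{1}$$
with $\tau=1$ (reflection), $\tau=\frac12$ (outside contraction) or $\tau=-\frac12$ (inside contraction). This step multiplies the volume by $|\tau|$.

The *oriented length* $\sigma(S)$ is the largest distance from the best vertex to another vertex. The rate of convergence introduced in ref. [5] is
$$\rho=\limsup_{k\to\infty}\big(\sigma(S_k)/\sigma(S_0)\big)^{1/k}.$$
We write $h(S)$ for the distance from $\mathbf v_0$ to the affine hull of $\mathbf v_1,\dots,\mathbf v_n$.

## 3. The best case

Throughout, $n\ge3$ and $N=n+1$. The symbols $O$ and $o$ refer to $n\to\infty$, and $\|\cdot\|$ is the Euclidean norm. Let $\Delta_n$ be a regular simplex with edge length $\sqrt2$ and $\mathbf v_0=\mathbf 0$. Its nonzero vertices have Gram matrix $I_n+\mathbf 1\mathbf 1^{\rm T}$, and $h(\Delta_n)=\sqrt{1+1/n}$.

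DEFINITION 3.1 *Let $T(n,\varepsilon)$ be the least $k$ such that some anchored run from $\Delta_n$ has $\sigma(S_k)\le\varepsilon$. Define $T_{\rm free}(n,\varepsilon)$ in the same way, using all runs from $\Delta_n$ on strictly convex functions.*

THEOREM 3.2 *Fix $\varepsilon_0<1$. Uniformly for $0<\varepsilon\le\varepsilon_0$,*
$$T(n,\varepsilon)=(1+o(1))\Big(n\log_2\frac1\varepsilon+\frac{\arccos\varepsilon}{\sqrt{12}}\,n^{3/2}\Big),\tag{2}$$
$$T_{\rm free}(n,\varepsilon)=(1+o(1))\,n\log_2\frac1\varepsilon+O(n\log n).\tag{3}$$
*Both upper bounds are achieved by $C^\infty$ functions.*

The proof occupies Sections 3.1–3.4. Consequences for the rate $\rho$ and for the function $\mathbf v^{\rm T}\mathbf v$ follow in Sections 3.5 and 3.6.

### 3.1 *Recurrence formulas*

Given $\boldsymbol\phi\in\mathbb R^n$, put $x_j=\boldsymbol\phi^{\rm T}\mathbf v_j$, so that $x_0=0$. A step acts linearly on $x=(x_1,\dots,x_n)^{\rm T}$:
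$$x_i\leftarrow c-\tau(x_i-c),\qquad c=\frac{s-x_i}n,\qquad s=s(x)=\sum_jx_j .\tag{4}$$
A *word* is a sequence of steps. The *matrix* of a finite word is the resulting linear map of $x$. Put
$$m=\frac sN,\qquad E(x)=\sum_{j=0}^n(x_j-m)^2=\|x\|^2-\frac{s^2}N .$$
Up to the factor $N$, this is the Lyapunov function of Han and Neumann, and the next lemma is their identity [5, equation (24)].

LEMMA 3.3 *Let $d=x_i-c$. Then $\frac nNd^2\le E(x)$. The step $(i,\tau)$ changes $x_i$ by $-(1+\tau)d$ and decreases $E$ by $(1-\tau^2)\frac nNd^2$.*

*Proof* We have $E=\sum_{j\ne i}(x_j-c)^2+\frac nNd^2$, where the sum includes $j=0$. The step replaces $d$ by $-\tau d$. ■

We shall also use the elementary bounds
$$\|x\|^2/N\le E(x)\le\|x\|^2,\qquad \|x\|_\infty^2\le2E(x).\tag{5}$$
The matrix of the form $E$ is $(I_n+\mathbf 1\mathbf 1^{\rm T})^{-1}$, so $E(x)=\|\boldsymbol\phi\|^2$ for the simplex $\Delta_n$. A word with matrix $P$ therefore takes $\Delta_n$ to a simplex with
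$$\max_j\|\mathbf v_j\|=\max\{\|Px\|_\infty: E(x)\le1\}.\tag{6}$$

Finally, consider *cyclic reflections*, that is, reflections of the labels $1,2,\dots,n,1,2,\dots$ in turn. As in ref. [5], the successive entries satisfy
$$x^{(k+n)}=\frac2n\big(x^{(k+1)}+\dots+x^{(k+n-1)}\big)-x^{(k)}.$$
The sequence $\cos k\theta$ is a solution if $\theta$ is a zero of
$$n\cos\frac{n\theta}2-\sum_{j=1}^{n-1}\cos\Big(j-\frac n2\Big)\theta=1-\frac{n^3\theta^2}{12}+O(n^2\theta^2+n^5\theta^4).$$
For large $n$, the intermediate value theorem gives a zero
$$\theta=(1+o(1))\sqrt{12}\,n^{-3/2},\tag{7}$$
which we fix. The vector $g=(\cos\theta,\dots,\cos n\theta)^{\rm T}$ has entries $1+O(1/n)$. After $k$ cyclic reflections, its entries are $\cos(k+1)\theta,\dots,\cos(k+n)\theta$ in some order.

### 3.2 *Prescribing the steps*

A vertex just accepted by reflection is not the worst one. Call a word *admissible* if no reflection is immediately followed by a step with the same label. We show that this is the only restriction on convergent anchored runs.

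Fitting a function to a prescribed pattern of steps is the approach of McKinnon [10]. The following lemma is a simple form of interpolation from nested convex sets; see Bolte and Pauwels [1] for much finer results of this kind.

LEMMA 3.4 *Let $C_1\supset C_2\supset\cdots$ be compact convex sets whose intersection is a point, and let $\mathbf p_l\notin C_l$. There is a strictly convex $C^\infty$ function $f$, minimized at that point, with $f(\mathbf p_l)>\max_{C_l}f$ for all $l$.*

*Proof* Take the point to be $\mathbf 0$. Let $\psi(t)=\int_0^te^{-1/u}\,du$ for $t>0$, and $\psi(t)=0$ otherwise. Choose a closed ball, with center $\mathbf b_l$ and radius $R_l$, which contains $C_l$ but not $\mathbf p_l$. Put $r_l=\max_{C_l}\|\mathbf v\|$, so that $r_l\to0$. The function
$$f_l(\mathbf v)=\psi(\|\mathbf v-\mathbf b_l\|^2-R_l^2)+\psi(\|\mathbf v\|^2-r_l^2)$$
is smooth, convex and nonnegative. It vanishes on $C_l$ and is positive at $\mathbf p_l$.

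Choose weights $w_l>0$ successively, so small that
$$w_l\max_{C_1}f_l\le2^{-l}w_jf_j(\mathbf p_j)\qquad(j<l)$$
and the derivatives of $w_lf_l$ of orders $0,\dots,l$ are bounded by $2^{-l}$ for $\|\mathbf v\|\le l$. Then $f=\sum w_lf_l$ is $C^\infty$, convex and minimized at $\mathbf 0$. Since $f_1,\dots,f_j$ vanish on $C_j$,
$$\max_{C_j}f\le2^{-j}w_jf_j(\mathbf p_j)<f(\mathbf p_j).$$
Every segment contains a subsegment outside some ball $\|\mathbf v\|\le r_l$, and $f_l$ is strictly convex there. Hence $f$ is affine on no segment, and so is strictly convex. ■

THEOREM 3.5 *Let $n\ge3$. Suppose that an infinite admissible word, applied to a simplex $S_0$ with $\mathbf v_0=\mathbf 0$, gives simplices $S_k\to\mathbf 0$. Then there is a strictly convex $C^\infty$ function, minimized at $\mathbf 0$, on which the Nelder–Mead method started at $S_0$ performs exactly this word.*

*Proof* Let $\mathbf a_k$ be the vertex removed from $S_k$, and let $\mathbf r_k$ be its reflection point. Form a list $\mathbf p_1,\mathbf p_2,\dots$ by writing, for $k=0,1,\dots$,

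- $\mathbf a_k$ for a reflection;
- $\mathbf a_k,\mathbf r_k$ for an outside contraction;
- $\mathbf r_k,\mathbf a_k$ for an inside contraction.

Since $S_k\to\mathbf 0$, every nonzero vertex is eventually listed, and $\mathbf p_l\to\mathbf 0$.

It suffices to arrange that $f(\mathbf p_1)>f(\mathbf p_2)>\dots>f(\mathbf 0)$. Indeed, $\mathbf a_k$ is then the worst vertex of $S_k$. At a contraction, the position of $\mathbf r_k$ in the list selects the correct type, and the new vertex is accepted because it is listed later. At a reflection, admissibility makes $\mathbf a_{k+1}$ another vertex of $S_k$. It is listed before $\mathbf r_k$, so $\mathbf r_k$ is accepted.

By Lemma 3.4, we need only show that $\mathbf p_l$ is outside the convex hull of the compact set $\{\mathbf 0,\mathbf p_{l+1},\mathbf p_{l+2},\dots\}$. Associate with a simplex $S$ the ellipsoid
$$\mathcal E(S)=\Big\{\sum_{j=1}^n\xi_j\mathbf v_j:\ \sum\xi_j^2+\Big(\sum\xi_j\Big)^2\le2\Big\}.$$
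After a linear change of variables, $S=\Delta_n$ and $\mathcal E(S)$ is a ball. The step $(i,\tau)$ is then the linear map which fixes the hyperplane $\xi_i=0$ and multiplies its normal $\mathbf v_i-\mathbf c$ by $-\tau$. Thus a reflection preserves the ellipsoid. A contraction gives a smaller ellipsoid, which meets the old boundary only where $\xi_i=0$.

The points $\mathbf a_k$ and $\mathbf r_k$ lie on the boundary of $\mathcal E(S_k)$, so they are extreme points of it. All later points lie in $\mathcal E(S_k)$. It remains only to prove that the list has no repetition.

At a contraction, $\mathbf a_k$ and $\mathbf r_k$ have $\xi_i=1$ and $\xi_i=-1$. They are therefore distinct and outside $\mathcal E(S_{k+1})$.

At a reflection, we use a denominator argument of the kind used by Świerczkowski [12] for chains of tetrahedra. Let $k'>k$ be the next contraction, which exists because the simplices tend to $\mathbf 0$. A reflection with label $i$ changes the coordinates of a fixed point by
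$$\xi_i\leftarrow-\xi_i,\qquad \xi_j\leftarrow\xi_j+\tfrac2n\xi_i\quad(j\ne i).$$
Since $2/n$ is not an integer, some $p$-adic absolute value satisfies $\lambda:=|2/n|_p>1$. Follow the coordinates of $\mathbf a_k$. By induction and admissibility, after $u\ge1$ reflections, the last with label $i$, we have
$$|\xi_i|_p=\lambda^{u-1},\qquad |\xi_j|_p=\lambda^u\quad(j\ne i).$$
All coordinates are nonzero. Hence $\mathbf a_k$ is not a vertex of $S_{k+1},\dots,S_{k'}$ and is not in $\mathcal E(S_{k'+1})$. Also $\mathbf a_k\ne\mathbf r_{k'}$, since at the label of step $k'$ the coordinate of $\mathbf a_k$ has $p$-adic absolute value greater than $1$, whereas that of $\mathbf r_{k'}$ is $-1$. ■

A *sweep* consists of one inside contraction of each label $1,\dots,n$, in some order. By (4), a sweep multiplies $\|x\|_\infty$ by at most $1-1/(2n)$.

COROLLARY 3.6 *If some word of length $k$ makes the quantity (6) at most $\varepsilon$, then $T(n,\varepsilon)\le k$, and this bound is achieved by a $C^\infty$ function.*

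*Proof* The pair $(i,1),(i,1)$ is the identity. For $\tau=\pm\frac12$, the pair $(i,1),(i,\tau)$ equals $(i,-\tau)$. We can thus shorten the word to an admissible one with the same matrix. Append infinitely many sweeps, beginning with a label other than the last one used, and apply Theorem 3.5. ■

### 3.3 *The lower bound*

The idea is as follows. The centroid must travel to $\mathbf 0$, and Lemma 3.3 forces the $n$ movable vertices to stay close to it on average. Each vertex must therefore make the journey in many short moves.

THEOREM 3.7 *Suppose that an anchored run satisfies $\sigma(S_k)\le\varepsilon h(S_0)$, where $0<\varepsilon<1$. Then*
$$k\ge\frac{n^{3/2}}2\sqrt{\frac{1-\varepsilon}{2+\varepsilon}}-n.\tag{8}$$
*Let the first $k$ steps consist of $R$ reflections and $K$ contractions. If $K\le n^{7/4}$, then*
$$R\ge\big(\arccos\varepsilon-o(1)\big)\frac{n^{3/2}}{\sqrt{12}},\tag{9}$$
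*where the $o(1)$ depends only on $n$. In particular, $k$ satisfies the lower bound in (9) whatever the value of $K$.*

*Proof* Choose $\boldsymbol\phi$ so that initially $x=\mathbf 1$. Then $\|\boldsymbol\phi\|=1/h(S_0)$. If $m_t$ is the mean after $t$ steps, we have $m_0=1-1/N$ and $m_k\le\varepsilon$.

Initially $E=n/N$. By Lemma 3.3, every step has $|d|\le1$ and changes $m$ by at most $2/N$. Moreover, $\sum d^2\le4/3$ over all contractions. Since $1+\tau\le3/2$ for a contraction, the total distance moved by entries of $x$ in the $K$ contractions is at most $\sqrt{3K}$.

For $z\in[\varepsilon,1]$, let $t(z)\le k$ be the first time with $m_t\le z+1/N$. Then $t(z)$ is nonincreasing and $|m_{t(z)}-z|\le1/N$. Let $X_j(z)$ be the value of $x_j$ at time $t(z)$. At this time
$$\sum_{j=0}^n(x_j-z)^2=E+N(m-z)^2\le1.$$
Since $x_0=0$, it follows that
$$\sum_{j=1}^n(X_j(z)-z)^2\le1-z^2.\tag{10}$$

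We need a variant of the usual estimate for quantization error. Suppose that a function $X$ has total variation $b$ on an interval of length $\ell$ and midpoint $z_0$. Then, on that interval,
$$\int(z-z_0)^2dz=\frac{\ell^3}{12},\qquad\int(z-X)(z-z_0)\,dz\ge\frac{\ell^3}{12}-\frac{b\ell^2}8 .$$
The Cauchy–Schwarz inequality gives
$$\int(X-z)^2dz\ge\frac\ell{12}\Big(\ell-\frac{3b}2\Big)_+^2\ge\frac1{12}\Big(\ell-\frac{3b}2\Big)_+^3.\tag{11}$$

The step functions $X_1,\dots,X_n$ together have at most $n+k$ intervals of constancy, of total length $n(1-\varepsilon)$. Apply (11) with $b=0$, convexity of the cube, and (10):
$$\frac{n^3(1-\varepsilon)^3}{12(n+k)^2}\le\int_\varepsilon^1(1-z^2)\,dz=\frac{(1-\varepsilon)^2(2+\varepsilon)}3 .$$
This is (8).

Next let $[z_1,z_2]\subset[\varepsilon,1]$ have length $L$. Let $R'$ reflections occur between times $t(z_2)$ and $t(z_1)$. For each $j$, cut $[z_1,z_2]$ only where $t(z)$ passes a reflection of label $j$. This gives at most $n+R'$ open pieces, of total length $nL$. Within these pieces the functions change only through contractions, so their variations sum to at most $\sqrt{3K}$. The same argument now gives
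$$\frac{(nL-3\sqrt K)_+^3}{12(n+R')^2}\le L(1-z_1^2).$$
If $K\le n^{7/4}$ and the interval is fixed, then
$$R'\ge(1-o(1))\frac{n^{3/2}L}{\sqrt{12(1-z_1^2)}}.$$

Fix an integer $\nu$ and sum over the intervals $[j/\nu,(j+1)/\nu]$ contained in $[\varepsilon,1]$. They involve disjoint sets of steps. Since $(1-z^2)^{-1/2}$ is increasing, the resulting Riemann sum is at least $\arccos\varepsilon-\arccos(1-1/\nu)$. Letting $n\to\infty$ and then $\nu\to\infty$ proves (9), uniformly in $\varepsilon$. The last assertion follows because $k>n^{7/4}$ when $K>n^{7/4}$. ■

*Proof of the lower bounds in Theorem 3.2* The edge vectors at a vertex of $\Delta_n$ have determinant $\pm\sqrt N$. Contractions halve the volume, and reflections and expansions do not decrease it. By Hadamard's inequality, $\sigma(S_k)\le\varepsilon$ implies $2^{-K}\le\varepsilon^n$, or
$$K\ge n\log_2(1/\varepsilon).$$
This proves the lower bound in (3). For (2), note that $h(\Delta_n)\ge1$. If $K\le n^{7/4}$, add (9) to the last inequality. Otherwise the term of order $n^{3/2}$ in (2) is $o(K)$, and the last inequality suffices. ■

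### 3.4 *The upper bound*

In this subsection $n$ is sufficiently large. We construct a word in three parts. The first makes the simplex almost one-dimensional. The second carries its movable vertices towards the origin. The third removes what remains, gaining order $\log n$ bits in $O(n)$ steps.

For the first part we choose the order of each sweep at random. The benefit of random orders for permutation-invariant quadratics is known in coordinate descent; see Lee and Wright [9].

LEMMA 3.8 *Let $p=n$ or $p=n+1$. Let $P$ be a sweep, in uniformly random order, of the labels $1,\dots,n$ or $0,\dots,n$, respectively. If $z\in\mathbb R^p$ and $s(z)=0$, then*
$$\mathbb E\,s(Pz)^2\le2\|z\|^2,\qquad(\mathbb E\|Pz\|^2)^{1/2}\le\Big(\frac12+\frac2{\sqrt n}\Big)\|z\|.$$

*Proof* Let $\pi$ be the order, and let $s_t$ be the sum after $t$ steps. By (4),
$$s_{t+1}=\Big(1+\frac1{2n}\Big)s_t-\frac N{2n}z_{\pi(t+1)},\qquad s_0=0.$$
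Thus $s_t=\sum_{r=1}^pb_rz_{\pi(r)}$, with deterministic coefficients $|b_r|\le\frac23e^{1/2}<1.1$. If $\bar b$ is their mean, then
$$\mathbb E\,s_t^2=\frac{\|z\|^2}{p-1}\sum_r(b_r-\bar b)^2\le2\|z\|^2.$$
The entries of $Pz-z/2$ are $(s_t-z_{\pi(t+1)})/(2n)$ for $0\le t<p$. The root mean square norm of this vector is at most $(\sqrt{2p}+1)\|z\|/(2n)\le2\|z\|/\sqrt n$. ■

Put $q=\frac12+5/\sqrt n$.

LEMMA 3.9 *Let $0<\zeta<1$. There are a word with matrix $P$ and a vector $e$ such that*

1. *the word has length at most $(1+o(1))n\log_2(1/\zeta)+O(n\log n)$;*
2. *$E(e)=1$, and all entries of $e$ are $1+O(1/n)$;*
3. *if $E(x)\le1$, then $Px=\beta e+z$ with $|\beta|\le1+\zeta$ and $\|z\|\le\zeta$.*

*The estimates are uniform in $\zeta$.*

*Proof* Let $P'$ be the matrix of any sweep. During a sweep of a nonnegative vector, no entry falls below half its initial value. Hence all entries of $P'$ are at least $1/(4n)$. Induction along the sweep also shows that $P'\mathbf 1$ has entries in $[1-1/n,1]$. So $P'-\mathbf 1\mathbf 1^{\rm T}/(4n)$ is nonnegative, with row sums at most $3/4$.

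Suppose that $x$ has smallest entry $\mu>0$ and oscillation $\omega=\max_j x_j-\mu$. Write $x=\mu\mathbf 1+(x-\mu\mathbf 1)$. We see that $P'x$ has smallest entry at least $(1-1/n)\mu$ and oscillation at most $\mu/n+3\omega/4$. For $n\ge8$, the inequality $\omega\le8\mu/n$ is therefore preserved.

Now take independent random sweeps $P_1,P_2,\dots$, and put $e_j=P_j\cdots P_1\mathbf 1$. The entries of $e_j$ are positive and agree up to a factor $1+8/n$. In particular, $\|e_j\|/s(e_j)\le2/\sqrt n$. Define
$$\Pi_jx=x-\frac{s(x)}{s(e_j)}e_j,\qquad Z_j=\Pi_jP_j\cdots P_1 .$$
The columns of $Z_j$ have sum zero, and $Z_{j+1}=\Pi_{j+1}P_{j+1}Z_j$. By Lemma 3.8 and the triangle inequality, the root mean square norm of each column is multiplied at each stage by at most
$$\frac12+\frac2{\sqrt n}+\frac{2\sqrt2}{\sqrt n}\le q.$$
Since $Z_0$ is an orthogonal projection, some choice of $J$ sweeps makes the Frobenius norm of $Z_J$ at most $\sqrt n\,q^J$.

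Take $J=\lceil\log(N/\zeta)/\log(1/q)\rceil$ and $e=e_J/\sqrt{E(e_J)}$. Assertion 1 follows from the value of $q$. Assertion 2 holds because a vector with entries $\mu(1+O(1/n))$ has $E=\mu^2(1+O(1/n))$. If $E(x)\le1$, then $z=Z_Jx$ has $\|z\|\le Nq^J\le\zeta$ by (5). Finally, $|\beta|\le\sqrt{E(Px)}+\sqrt{E(z)}\le1+\zeta$. ■

The next lemma supplies the third part. A reflection sends $x_i$ to zero if $c=x_i/2$. We reserve a few large entries and use them to steer $c$ close to this value.

LEMMA 3.10 *Fix $A>0$ and put $b=A/\sqrt n$. Suppose that $E(x)=1$, $\|x\|_\infty\le b$ and $|s(x)|\le b$. If $n$ is large in terms of $A$, then for every $0<\eta<1$ some word of length*
$$O\Big(n\log n+\frac{n\log(1/\eta)}{\log n}\Big)$$
*takes $x$ to a vector with $\|x\|_\infty\le\eta$.*

*Proof* Let $M=\lfloor n^{1/3}\rfloor$. We have $\sum|x_j|\ge\|x\|^2/b\ge\sqrt n/A$. Since $|s|\le b$, the entries of each sign have total modulus at least $\sqrt n/(3A)$. Consequently, at least $n/(6A^2)$ entries of each sign have modulus at least $1/(6A\sqrt n)$.

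Select $M$ of these entries, each with sign opposite to the sum of those already selected. Their labels form a set $D$ with $|\sum_Dx_j|\le b$. Let $B=\{1,\dots,n\}\setminus D$ and $\Lambda=\sum_B|x_i|$.

*Preparation.* While $\Lambda>10b$, we maintain $|s|\le b$ and $\|x\|_\infty\le b$ as follows. Since $|\sum_Bx_i|\le2b$, there is $i\in B$ with
$$|x_i|\ge\frac{2\Lambda}{5n}\ge\frac{4b}n$$
and with the same sign as $s$ (either sign if $s=0$). For this label, $|c|\le b/n\le|x_i|/4$. An inside contraction thus multiplies $x_i$ by a number in $[\frac38,\frac58]$. It preserves both bounds and multiplies $\Lambda$ by at most $1-3/(20n)$. After $O(n\log n)$ steps, $\Lambda\le10b$.

Now $|c|\le11b/n$ for every label in $B$. Apply an inside contraction to any $i\in B$ with $|x_i|>22b/n$, as long as one exists. Each such step decreases $\Lambda$ by more than $5b/n$, so there are at most $2n$ of them. With $a=44b/M$, we have reached
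$$2a\le|x_j|\le Ma\quad(j\in D),\qquad|x_i|\le\frac{Ma}{2n}\quad(i\in B).\tag{12}$$

We claim that $O(n)$ further steps restore (12) with $a$ replaced by $52a/M$. Since (12) gives $\|x\|_\infty\le Ma$, repeating these steps proves the lemma.

*Reducing the entries in $D$.* Apply inside contractions to entries in $D$ of modulus greater than $5a$, until none is left. Throughout, $|c|\le(M^2+M)a/n\le a$. Each new modulus is therefore at least $2a$ and at most $3/5$ of the old one. After $O(M\log M)$ steps, $2a\le|x_j|\le5a$ for all $j\in D$.

*Reducing the entries in $B$.* Treat the labels $i\in B$ in increasing order of their present values $x_i$, and put $t_i=(n/2+1)x_i$. While $|s-t_i|>13a$, reflect an entry in $D$ which has the sign of $s-t_i$. Then reflect label $i$. Its new value is $2(s-t_i)/n$, of modulus at most $26a/n\le Ma/(2n)$.

We check this procedure, assuming for the moment that
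$$a\le|x_j|\le6a\qquad(j\in D).\tag{13}$$
Because $|\sum_Bx_l|+|t_i|\le Ma$, the entries in $D$ cannot all have sign opposite to $s-t_i$. So the required entry exists. Also $\sum|x_j|\le7Ma$, whence $|c|\le7Ma/n\le a/2$. Reflecting $j\in D$ changes $s$ by $2(c-x_j)$, whose modulus lies in $[a,13a]$. It therefore decreases $|s-t_i|$ by at least $a$.

Initially $|s-t_i|\le8Ma$. The targets $t_i$ are monotone, so changes of target add at most $Ma$ in total to this quantity. Reflections in $B$ also add at most $Ma$. Thus at most $10M$ reflections in $D$ are made while (13) holds. Each changes the modulus of its entry by at most $2|c|$, so the cumulative change is at most $140M^2a/n\le a$. The moduli started in $[2a,5a]$, and hence (13) holds throughout, by induction.

The procedure takes at most $n+10M$ steps. At its end (13) holds, and $|x_i|\le26a/n$ on $B$. For $M\ge104$, this implies (12) with $52a/M$ in place of $a$. ■

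*Proof of the upper bound in (2)* Begin with the word of Lemma 3.9 for $\zeta=\varepsilon/n$. It is enough to append a word whose matrix $Q$ satisfies
$$\|Qe\|_\infty\le(1-3/n)\varepsilon.\tag{14}$$
Indeed, if $E(x)\le1$, then (5) and Lemma 3.3 give
$$\|QPx\|_\infty\le(1+\zeta)\|Qe\|_\infty+\sqrt2\,\zeta\le\varepsilon,$$
and Corollary 3.6 applies.

Apply cyclic reflections to $e$. We have $\|e-g\|=O(n^{-1/2})$, and reflections preserve $E$. By (5) and (7), every entry after $k$ reflections equals
$$\cos k\theta+O(n^{-1/2}),\tag{15}$$
uniformly in $k$.

*Case 1: $\varepsilon\ge n^{-1/4}$.* Stop at $k=\lceil\theta^{-1}\arccos(\varepsilon-n^{-1/3})\rceil$. Then (14) holds, and $k=(1+o(1))\theta^{-1}\arccos\varepsilon$.

*Case 2: $\varepsilon<n^{-1/4}$.* Stop when $s\le0$ for the first time. By (15), this happens at $k\theta=\pi/2+O(n^{-1/2})$, so again $k=(1+o(1))\theta^{-1}\arccos\varepsilon$. All entries are $O(n^{-1/2})$ before and after the last step. That step changed one entry and made $s$ nonpositive, so $|s|=O(n^{-1/2})$. Since $E$ is still $1$, Lemma 3.10 applies with an absolute constant $A$ and $\eta=\varepsilon/2$. It gives (14) at a further cost of $O(n\log n)+o(n\log(1/\varepsilon))$ steps.

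In both cases, adding the lengths and using (7) gives (2). ■

*Proof of the upper bound in (3)* Let $W(S)$ be the sum of the squared distances of the vertices from their centroid. Then $W(\Delta_n)=n$ and $\sigma(S)^2\le2W(S)$.

Move the centroid to the origin and apply Lemma 3.8, with $p=n+1$, to each coordinate. Some sweep of all $n+1$ vertices then multiplies $W$ by at most $q^2$. Repeating this choice gives nested simplices $S_k$ which shrink to a point. Their diameter is at most $\varepsilon$ after $\lceil\log(\sqrt{2n}/\varepsilon)/\log(1/q)\rceil$ sweeps, which gives the count in (3).

The removed vertex and its reflection point satisfy $\mathbf r_k\notin S_k$ and $\mathbf a_k\notin S_{k+1}$. Apply Lemma 3.4 to the pairs $(\mathbf r_0,S_0),(\mathbf a_0,S_1),(\mathbf r_1,S_1),\dots$. The resulting function has $f(\mathbf r_k)>f(\mathbf a_k)>\max_{S_{k+1}}f$, so the method performs exactly these inside contractions. This completes the proof of Theorem 3.2. ■

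### 3.5 *Rate of convergence*

The rates found in ref. [5] for $n=1$ and $n=2$ both equal $2^{-1/n}$. This pattern persists asymptotically for the best objective functions, but only through simplices which become extremely flat.

THEOREM 3.11 *Let $\rho_*(n)$ be the infimum of $\rho$ over all anchored runs in $\mathbb R^n$. Then*
$$2^{-1/n}\le\rho_*(n)\le2^{-(1-o(1))/n}.$$
*If $n\ge80$ and an anchored run satisfies $\sigma(S_k)\le\kappa h(S_k)$ for all large $k$, then*
$$\rho\ge(2\kappa)^{-10/n^{3/2}}\ge1-\frac{10\log(2\kappa)}{n^{3/2}}.\tag{16}$$

*Proof* The volume of $S_k$ is at least $2^{-k}$ times that of $S_0$, and is at most $\sigma(S_k)^n$. Hence $\rho\ge2^{-1/n}$.

For the upper bound, take the admissible word provided by (2) with $\varepsilon=2^{-n}$. Append one inside contraction with a label other than its last. The resulting word has length $L=(1+o(1))n^2$, and its periodic repetition is admissible. By (5) and (6), each period multiplies $E$ by at most $n4^{-n}$. Theorem 3.5 gives a run with $\rho\le(\sqrt n\,2^{-n})^{1/L}$, as required.

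For (16), let $L=\lceil n^{3/2}/10\rceil$. When $n\ge80$, we have $L<n^{3/2}/\sqrt{20}-n$. Apply (8) with $\varepsilon=\frac12$ to the run started at $S_k$. For large $k$,
$$\sigma(S_{k+L})>\frac{h(S_k)}2\ge\frac{\sigma(S_k)}{2\kappa}.$$
Iterating this inequality proves (16). ■

In particular, a rate $\rho\le1-\gamma/n$ requires $\kappa\ge\frac12\exp(\gamma\sqrt n/10)$.

### 3.6 *The quadratic function*

We return to $f(\mathbf v)=\mathbf v^{\rm T}\mathbf v$. The constant in (9) is already attained on this function, with the cyclic order considered in ref. [5].

CLAIM 3.12 *Fix $0<\varepsilon<1$. There are anchored runs on $\mathbf v^{\rm T}\mathbf v$ which reach $\sigma(S_k)\le\varepsilon h(S_0)$ with $k=(1+o(1))n^{3/2}\arccos\varepsilon/\sqrt{12}$.*

*Proof* Give $\mathbf v_1,\dots,\mathbf v_n$ the Gram matrix $G=gg^{\rm T}+n^{-1/2}(I_n+\mathbf 1\mathbf 1^{\rm T})$. A word with matrix $P$ changes $G$ to $PGP^{\rm T}$, and reflections preserve the second summand. Under cyclic reflections, the $j$th vertex in order of creation therefore has function value $\cos^2j\theta+2n^{-1/2}$. These values decrease strictly while $j\theta\le\pi/2$. So the method performs cyclic reflections, and
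$$\sigma(S_k)^2=\cos^2(k+1)\theta+2n^{-1/2},$$
as long as $(k+n)\theta\le\pi/2$.

If $\mathbf 1^{\rm T}\xi=1$, the Cauchy–Schwarz inequality gives
$$1\le|g^{\rm T}\xi|+O(n^{-1/2})\|\xi\|\le(1+o(1))(\xi^{\rm T}G\xi)^{1/2}.$$
Hence $h(S_0)\ge1-o(1)$, and the claim follows from (7). ■

CLAIM 3.13 *On $\mathbf v^{\rm T}\mathbf v$, each contraction multiplies $W$ by at most $1-3/(4(n+2))$.*

*Proof* Put $\mathbf d=\mathbf v_i-\mathbf c$ and $U=\sum_{j\ne i}\|\mathbf v_j-\mathbf c\|^2$. At a contraction, both $f(\mathbf v_i)$ and $f(\mathbf r)$ are at least the value at every other vertex. Therefore
$$\|\mathbf c\|^2+\|\mathbf d\|^2=\frac{f(\mathbf v_i)+f(\mathbf r)}2\ge\frac1n\sum_{j\ne i}f(\mathbf v_j)=\|\mathbf c\|^2+\frac Un .$$
It follows that $W=U+\frac nN\|\mathbf d\|^2\le(n+2)\frac nN\|\mathbf d\|^2$. The contraction decreases $W$ by $\frac34\cdot\frac nN\|\mathbf d\|^2$. ■

Fix $0<\varepsilon<1$ and start from $\Delta_n$. As long as $\sigma>\varepsilon$, we have $W>\varepsilon^2/2$. By Claim 3.13, only $O(n\log n)$ contractions occur before the tolerance is met. By Theorem 3.7, meeting it takes at least a constant times $n^{3/2}$ iterations. Thus, in any such run which meets the tolerance, the proportion of reflections up to that time is $1-O(n^{-1/2}\log n)$. This proves, for the present initial simplex, the predominance of reflections that Gao and Han [4] observed in their experiments.

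## 4. Final remarks

With the minimizer as a vertex, the best case of the Nelder–Mead method costs asymptotically $n$ iterations per bit, together with about $\pi n^{3/2}/(4\sqrt3)$ reflections when the tolerance is small. The proof of (8) uses only $|\tau|\le1$. The order $n^{3/2}$ therefore cannot be lowered by tuning the coefficients, as in ref. [4], while the reflection coefficient is at most $1$.

The functions which achieve (2) and (3) are constructed for the purpose, and we have no bound on their conditioning. The lower bounds, in contrast, hold for every strictly convex function. We have not determined the asymptotic rate on $\mathbf v^{\rm T}\mathbf v$ itself, because (16) requires a bound on $\sigma(S_k)/h(S_k)$ along the run. It would be interesting to know whether this ratio is eventually bounded by a polynomial in $n$ on that function, and whether $\rho_*(n)$ is exactly $2^{-1/n}$ for $n\ge3$.
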